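\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\title{Deflated Momentum: A Two-Thirds Power Law for Replacing\\ the Matrix Sign by Row Scaling and Low-Rank Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
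Muon orthogonalizes an entire $m\times n$ momentum matrix ($m\le n$). REG only rescales its rows, and low-rank optimizers such as Dion orthogonalize only $k$ directions. We study how many extra gradients these savings cost. We consider nonconvex objectives that are $L$-smooth in the spectral norm and have initial gap $\Delta$, with exact gradients and stationarity measured in the nuclear norm. Here Muon needs $O(L\Delta/\epsilon^2)$ gradients, and the elementary bound for a rank-$k$ method is $m/k$ times larger. We propose \textbf{deflated momentum}, a single-loop optimizer with one buffer, and prove that it needs only $O((m/k)^{2/3}L\Delta/\epsilon^2)$ gradients. We then prove that the exponent $2/3$ is optimal among deterministic methods that combine past gradients row by row in any linear way and introduce $k$ arbitrary shared directions per step on average. For every $\eta>0$, such methods need $(m/k)^{2/3-\eta}L\Delta/\epsilon^2$ gradients, provided that $m/k$ is large, $L\Delta/\epsilon^2$ lies between $(m/k)^\eta$ and $(m/k)^{1/\eta}$, and the matrix is sufficiently wide. The class contains REG and all rank-$k$ update rules, but not entrywise or column scalings.
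\end{abstract}

\section{Introduction}

Optimizers for Large Language Models increasingly treat a weight matrix as a single object. Momentum matrices tend to be dominated by a few singular directions, and Muon \citep{jordan} removes this imbalance by stepping along the matrix sign of the momentum. This choice has a clean guarantee. If the loss is $L$-smooth in the spectral norm and has initial gap $\Delta$, then $O(L\Delta/\epsilon^2)$ exact gradients suffice to bring the nuclear norm of the gradient below $\epsilon$, whatever the size of the matrix \citep{kovalev,shen}.

The matrix sign couples all $m$ rows of an $m\times n$ matrix, which makes it expensive to compute and to distribute. \citet{reg} proposed to replace it by diagonal scaling: for $m\le n$, their REG optimizer normalizes each row of the momentum. Another family of optimizers works with only $k\ll m$ directions per step \citep{galore,dion}. Both proposals raise the question of how much of the matrix sign is really needed. Comparing norms one step at a time gives a bound $m$ times Muon's for row normalization, and $m/k$ times Muon's for a well-chosen rank-$k$ method. We know of no better earlier bound for methods of these types, and of no lower bound covering all of them.

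In this paper we show that the right exponent is $2/3$. Our starting point is a feature of the regularized momentum scheme of \citet{reg}: the regularized matrix is written back into the buffer. If the regularizer deletes the $k$ leading singular components, then writing back makes its work cumulative. Over a window in which the gradient changes little, the buffer undergoes many rounds of deflation for the price of one round per step.

Our results are as follows.
\begin{itemize}
\item We propose deflated momentum and prove that, under spectral smoothness, it needs $O((m/k)^{2/3}L\Delta/\epsilon^2)$ exact gradients (Theorem~\ref{thm:upper}). A randomized version costs $\widetilde O(kmn)$ operations per step. For $k=1$ this is the cost of row normalization up to a logarithm.
\item We prove that no deterministic method built from arbitrary row scalings, arbitrary memory, and $k$ new shared directions per step achieves a smaller exponent (Theorem~\ref{thm:lower}). This holds for large $m/k$, for $L\Delta/\epsilon^2$ polynomially related to $m/k$, and for sufficiently wide matrices.
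\end{itemize}
Within this class, therefore, no choice of row scaling can stand in for the matrix sign. Matching Muon's worst-case gradient count up to a factor $m^{o(1)}$ requires $k=m^{1-o(1)}$.

\section{Related Work}

\paragraph{Optimizers} Steepest descent in the spectral norm goes back to \citet{carlson}. REG \citep{reg} and RMNP \citep{rmnp} use row normalization instead, and their guarantees are stated in Frobenius or row-wise norms. \citet{puzzle} show that normalizing rows after orthogonalization costs a factor $\Theta(m)$ in our setting. GaLore \citep{galore}, Dion \citep{dion} and Orth-Dion \citep{orthdion} make low-rank updates.

Dion is the closest algorithm to ours. Following the error feedback of PowerSGD \citep{powersgd}, it subtracts a fraction of a rank-$k$ approximation from the buffer, and it steps along the orthogonalized approximation. Our method subtracts the whole approximation and also steps along what remains. The leading components and the remainder are treated separately in other work as well \citep{bulk,sun}. What is new here is the particular combination, its energy inequality, and the resulting rate. Our analysis uses the momentum tracking argument of \citet{cm}, and the principle that failure to descend forces an average of gradients to be small \citep{wolfe,cmo}.

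\paragraph{Lower Bounds} \citet{tao} separate Muon from SGD, and \citet{hubler} prove stochastic lower bounds for nuclear-norm stationarity. Our lower bound concerns a different resource, the number of directions shared between rows. Its proof uses resisting oracles \citep{ny}, zero-chains \citep{carmon}, and locally smoothed minima of affine functions in the maximum norm \citep{gn}. We combine these with a first-order extension in the style of \citet{whitney} and with the interval system of \citet{fenwick}.

\section{Algorithm}

\subsection{Motivation}

We minimize a differentiable function $f:\R^{m\times n}\to\R$, where $m\le n$. The spectral, Frobenius and nuclear norms are $\norm{\cdot}_\op$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The matrix sign $\msign(Z)$ replaces every nonzero singular value of $Z$ by one.

Equal row norms do not prevent one direction from dominating. Let $B=\frac1m[\,I_m,\ \mathbf 1\,]$, so that $\ip{B}{\msign(B)}=\norm B_*\ge1$. For every diagonal $D$ we have $\ip{B}{DB}=2\operatorname{tr}(D)/m^2$, while the last column gives $\norm{DB}_\op\ge|\operatorname{tr}D|/m^{3/2}$. Hence $\ip{B}{DB}\le 2\norm{DB}_\op/\sqrt m$ for every row scaling. Removing one singular component repairs this example, which suggests the following operator.

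Fix $1\le k\le m$. A \emph{split} of $B$ is a decomposition $B=Z+M$ with $\rank Z\le k$, $Z^\top M=0$, and $Z\ne0$ unless $B=0$. Its \emph{direction} is
\begin{equation}\label{eq:dir}
O=\msign(Z)+\frac{k}{\norm Z_*}\,M,
\end{equation}
with $O=0$ if $B=0$. In the \emph{exact split}, $Z$ is a rank-$k$ truncated SVD of $B$. Then the two terms of \eqref{eq:dir} have orthogonal row spaces and orthogonal column spaces, and $k\norm M_\op\le\norm Z_*$. Thus $\norm O_\op\le1$.

The weight in \eqref{eq:dir} is chosen to make the next inequality hold. In it, $Y$ is the old buffer and $G$ is the new gradient.

\begin{theorem}[Energy Inequality]\label{thm:energy}
Let $Y+G=Z+M$ be a split with direction $O$, and put $z=\norm Z_*$. Then
\[
z^2+k\big(\norm M_F^2-\norm Y_F^2\big)\le 2z\,\ip GO .
\]
\end{theorem}

\begin{proof}
If $z=0$, then $M=0$ and the claim is clear. Otherwise let $U=\msign(Z)$ and $E=G-Z=M-Y$. Since $\norm U_F\le\sqrt k$ and $\ip ZM=0$,
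\[
\ip GU\ge z-\sqrt k\,\norm E_F,\qquad
2\ip GM=2\ip EM=\norm M_F^2-\norm Y_F^2+\norm E_F^2 .
\]
Therefore
\[
2z\ip GO=2z\ip GU+2k\ip GM\ge z^2+\big(z-\sqrt k\norm E_F\big)^2+k\big(\norm M_F^2-\norm Y_F^2\big).\qedhere
\]
\end{proof}

Thus the buffer cannot gain or shed much mass unless $O$ correlates with the current gradient.

\subsection{Practical Enhancements for Large Matrices}

\paragraph{Avoiding the SVD} Theorem~\ref{thm:energy} holds for every split, so we only need a split whose direction has bounded spectral norm. Standard randomized subspace iteration \citep{hmt} provides one.

\begin{theorem}\label{thm:split}
Let $0<\zeta<1/2$, let $\Omega\in\R^{m\times k}$ be standard Gaussian, and let $\Pi$ be the orthogonal projector onto the range of $(BB^\top)^j\Omega$. For a suitable $j=O(\log(m/\zeta))$, with probability at least $1-\zeta$ the matrix $Z=\Pi B$ defines a split with $\norm O_\op\le5$. Computing it takes $O(kmn\log(m/\zeta))$ arithmetic operations.
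\end{theorem}

\paragraph{Inexact Gradients} We allow the optimizer to see $G_t=\nabla f(W_t)+\xi_t$, where the errors $\xi_t$ are arbitrary.

\subsection{The Final Optimizer}

Let $\beta\ge1$ bound the spectral norms of the directions. We can take $\beta=1$ for exact splits and $\beta=5$ for randomized ones. Starting from $M_{-1}=0$, deflated momentum is
\begin{equation}\label{eq:alg}
\begin{aligned}
& B_t=\mu M_{t-1}+G_t,\\
& B_t=Z_t+M_t\quad\text{(a split, with direction $O_t$)},\\
& W_{t+1}=W_t-\frac{\ip{G_t}{O_t}}{\beta^2L}\,O_t .
\end{aligned}
\end{equation}
We omit the customary factor $1-\mu$ in front of $G_t$, since it does not change $O_t$.

\section{Theoretical Convergence Analysis}

We use the standard assumptions for Muon. The remaining proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Spectral Smoothness]\label{as:smooth}
For all $X,Y\in\R^{m\times n}$, $\norm{\nabla f(X)-\nabla f(Y)}_*\le L\norm{X-Y}_\op$.
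\end{assumption}

\begin{assumption}[Bounded Gap]\label{as:gap}
$f(W_0)-\inf f\le\Delta$.
\end{assumption}

\begin{theorem}[Convergence of Deflated Momentum]\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:gap} hold. Run \eqref{eq:alg} with $\mu=1-(k/m)^{1/3}$, and suppose that $\norm{O_t}_\op\le\beta$ for $t<N$. Then
\[
\sum_{t=0}^{N-1}\norm{\nabla f(W_t)}_*^2\le49\,\beta^2\Big(\frac mk\Big)^{2/3}\Big(L\Delta+\sum_{t=0}^{N-1}\norm{\xi_t}_*^2\Big).
\]
In particular, with exact gradients and exact splits, one of the first $\lceil49(m/k)^{2/3}L\Delta/\epsilon^2\rceil$ iterates satisfies $\norm{\nabla f(W_t)}_*\le\epsilon$.
\end{theorem}

The parameters do not depend on $\epsilon$, $\Delta$ or $N$. For $k=m$ the method is spectral descent, that is, Muon without momentum. If one sets $\mu=0$ for general $k$, the same proof gives only the factor $m/k$, so the improvement comes from the deflated buffer. For $k=1$, exact gradients and randomized splits, the total work outside gradient evaluations is $\widetilde O(m^{5/3}n\,L\Delta/\epsilon^2)$. The corresponding bound for Muon with classical matrix multiplication is $O(m^2n\,L\Delta/\epsilon^2)$.

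We now ask whether a better regularizer, or a clever row scaling added to ours, could lower the exponent.

\begin{definition}\label{def:class}
A \emph{row method with budget $k$} starts from $W_0=0$. At step $t=1,2,\dots$ it chooses a subspace $\cV_t\subseteq\R^n$ and a query $W_t$, and it receives $f(W_t)$ and $\nabla f(W_t)$. The choices are arbitrary deterministic functions of the earlier answers, subject to $\cV_1\subseteq\cV_2\subseteq\cdots$, $\dim\cV_t\le kt$, and
\[
(W_t)_{i,:}\in\spn\{\nabla f(W_s)_{i,:}:1\le s<t\}+\cV_t\qquad\text{for every row } i .
\]
The output of the method counts as a query.
\end{definition}

Each row may combine its own gradient history with any coefficients, and these coefficients may depend on all rows. Only the directions shared between rows are counted. The class contains:
\begin{itemize}
\item row-normalized REG with $\cV_t=\{0\}$, for every norm order, with or without writing back, RMS rescaling and weight decay;
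\item every deterministic rule whose updates have rank at most $k$, such as GaLore, or Dion with a fixed initialization;
\item deflated momentum with exact splits;
\item methods that insert a full Muon step once every $\lceil m/k\rceil$ row-scaled steps, and Muon itself when $k=m$.
\end{itemize}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
For every $\eta\in(0,1/2)$ there is $r_0$ with the following property. Let $r=m/k$ and $R=L\Delta/\epsilon^2$, and suppose that
\[
r\ge r_0,\qquad r^{\eta}\le R\le r^{1/\eta},\qquad n\ge m\,r^{1/3}R .
\]
Then for every row method with budget $k$ there is a function $f$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:gap} such that
\[
\norm{\nabla f(W_t)}_*>\epsilon\qquad\text{for all }1\le t\le\Big(\frac mk\Big)^{2/3-\eta}\frac{L\Delta}{\epsilon^2}.
\]
\end{theorem}

The proof rests on a matrix $V$ whose nuclear norm is of order one. To a method with only $K$ shared directions, the functional $\ip V\cdot$ looks exactly like a \emph{proxy} functional whose nuclear norm is only about $\sqrt{K/m}$. During $T$ steps we have $K\approx kT$, so the proxies have size $\delta=\sqrt{T/r}$. The adversary switches to a new proxy at every step and concedes a decrease of about $\delta^2$ each time. After $T$ steps it replaces $V$ by a fresh copy and concedes about $\delta$. The two losses balance at $T=r^{1/3}$, where the decrease per step is $r^{-2/3}$.

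The main difficulty is that the method can return to an old copy of $V$ once it has collected more directions. We handle this with a hierarchy of proxies, each level of which remains valid for a longer time.

\section{Conclusion}

Under spectral smoothness, writing a deflated momentum back into the buffer lowers the cost of using only $k$ singular directions from a factor $m/k$ to a factor $(m/k)^{2/3}$. In the regime of Theorem~\ref{thm:lower}, this exponent is the best possible for deterministic row methods. Our optimizer uses no row scaling, whereas the lower bound permits all of them. Row scaling therefore does not affect the worst-case exponent for any $k\ge1$.

\section*{Limitations}

Our results are worst-case statements in the geometry that is natural for Muon. We report no experiments, and the results do not contradict the empirical success of row normalization. The lower bound requires wide matrices and loses a factor $(m/k)^\eta$. Its hard function depends on the method, so for a randomized method it applies only seed by seed. It does not cover entrywise rules such as AdamW, column scalings, or the two-sided variant of REG, and it is not a lower bound on arithmetic. Theorem~\ref{thm:upper} tolerates gradient errors, but we do not claim that it gives an optimal stochastic sample complexity.

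\begin{thebibliography}{99}\small
\bibitem[Ahn et~al.(2025)]{dion} K.~Ahn, B.~Xu, N.~Abreu, Y.~Fan, G.~Magakyan, P.~Sharma, Z.~Zhan, and J.~Langford. Dion: Distributed orthonormalized updates. arXiv:2504.05295, 2025.
\bibitem[Baraniuk et~al.(2008)]{rip} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28, 2008.
\bibitem[Carlson et~al.(2015)]{carlson} D.~Carlson, V.~Cevher, and L.~Carin. Stochastic spectral descent for restricted Boltzmann machines. \emph{AISTATS}, 2015.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Chaitanya et~al.(2026)]{bulk} M.~Chaitanya, T.~Zhou, and A.~Gionis. Does Muon need fine-grained spectral shaping? arXiv:2610.07497, 2026.
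\bibitem[Cutkosky and Mehta(2020)]{cm} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[Cutkosky et~al.(2023)]{cmo} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Deng et~al.(2026)]{rmnp} S.~Deng, Z.~Ouyang, T.~Pang, Z.~Liu, R.~Jin, S.~Yu, and Y.~Yang. RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.
\bibitem[Fenwick(1994)]{fenwick} P.~Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24, 1994.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
\bibitem[Halko et~al.(2011)]{hmt} N.~Halko, P.-G.~Martinsson, and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
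\bibitem[H\"ubler et~al.(2026)]{hubler} F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Kovalev(2025)]{kovalev} D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
\bibitem[Liu et~al.(2025)]{reg} Z.~Liu, H.~Wu, X.~Fu, S.~Liu, X.~Han, T.~Zhong, and M.~Yuan. REG: A regularization optimizer for robust training dynamics. arXiv:2510.03691, 2025.
\bibitem[Nakamori et~al.(2026)]{orthdion} T.~Nakamori et~al. Orth-Dion: Eliminating geometric mismatch in distributed low-rank spectral optimization. arXiv:2605.16341, 2026.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
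\bibitem[Shen et~al.(2025)]{shen} W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025.
\bibitem[Sun et~al.(2026)]{sun} H.~Sun, S.~Kang, and H.~Yang. Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming. arXiv:2609.21102, 2026.
\bibitem[Tao et~al.(2026)]{tao} H.~Tao, D.~Yu, D.~Zou, and L.~Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
\bibitem[Vogels et~al.(2019)]{powersgd} T.~Vogels, S.~P.~Karimireddy, and M.~Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. \emph{NeurIPS}, 2019.
\bibitem[Whitney(1934)]{whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the AMS}, 36, 1934.
\bibitem[Wolfe(1975)]{wolfe} P.~Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Mathematical Programming Study}, 3, 1975.
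\bibitem[Zhang and Lin(2026)]{puzzle} J.~Zhang and T.~Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
\bibitem[Zhao et~al.(2024)]{galore} J.~Zhao, Z.~Zhang, B.~Chen, Z.~Wang, A.~Anandkumar, and Y.~Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. \emph{ICML}, 2024.
\end{thebibliography}

\newpage
\appendix
\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:split}}

Let $A=BB^\top$ and let $\lambda$ be its $k$-th largest eigenvalue. If $\lambda=0$, then almost surely $Z=B$ and $M=0$, so assume $\lambda>0$. Work in an eigenbasis of $A$. Separating the first $k$ coordinates, write $A=\operatorname{diag}(A_1,A_2)$ and $\Omega=(\Omega_1;\Omega_2)$.

The row norms of $\Omega_1^{-1}$ are the reciprocals of the distances from each column of $\Omega_1$ to the span of the others. Each distance is the absolute value of a standard Gaussian. A union bound, together with Markov's inequality for $\norm{\Omega_2}_F^2$, gives $\norm{\Omega_2\Omega_1^{-1}}_\op\le K:=(m/\zeta)^{O(1)}$ with probability at least $1-\zeta$. Choose $j\ge1$ with $2^j\ge2K$.

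Put $C=A_2^j\Omega_2\Omega_1^{-1}A_1^{-j}$. The range of $\Pi$ is $\{(x,Cx)\}$ and its orthogonal complement is $\{(-C^\top y,y)\}$. For a unit vector $v$ in the range, the coordinates with eigenvalue at most $\lambda/2$ have norm at most $2^{-j}K\le1/2$. So $v^\top Av\ge\lambda/4$, and $\norm Z_*\ge k\sqrt\lambda/2$. For a unit vector $v$ in the complement, the coordinates with eigenvalue at least $2\lambda$ contribute at most $2\lambda\,4^{-j}K^2\le\lambda/2$ to $v^\top Av$, and the others at most $2\lambda$. So $\norm M_\op\le2\sqrt\lambda$.

Since $Z^\top M=0$, we get $\norm O_\op^2\le1+16\le25$. The computation consists of $O(j)$ products of $B$ or $B^\top$ with $k$ vectors, and QR and SVD factorizations counted at their usual cost $O(k^2n)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Sums over $t$ run from $0$ to $N-1$. Write $g_t=\nabla f(W_t)$, $\gamma_t=\ip{G_t}{O_t}$, $z_t=\norm{Z_t}_*$, and
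\[
\rho=(m/k)^{1/3}=\frac1{1-\mu},\qquad \mathcal E=L\Delta+\sum_t\norm{\xi_t}_*^2,\qquad \Gamma^2=\sum_t\gamma_t^2 .
\]

\textbf{Step 1. Descent.} Assumption~\ref{as:smooth} gives $f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac L2\norm{Y-X}_\op^2$. Hence
\[
f(W_{t+1})-f(W_t)\le-\frac{\gamma_t^2}{2\beta^2L}+\frac{|\gamma_t|\,\norm{\xi_t}_*}{\beta L}\le-\frac{\gamma_t^2}{4\beta^2L}+\frac{\norm{\xi_t}_*^2}{L},
\]
and so $\Gamma\le2\beta\sqrt{\mathcal E}$. The same descent inequality, applied to one spectral descent step from $W_0$, gives $\norm{g_0}_*^2\le2L\Delta$. Also $\norm{g_{t+1}-g_t}_*\le|\gamma_t|/\beta$. With the convention $g_{-1}=0$, it follows that
\begin{equation}\label{eq:drift}
\sum_t\norm{g_t-g_{t-1}}_*^2\le6\mathcal E .
\end{equation}

\textbf{Step 2. The Buffer.} Apply Theorem~\ref{thm:energy} with $Y=\mu M_{t-1}$, sum over $t$, and use the Cauchy--Schwarz inequality:
\[
\sum_tz_t^2+k(1-\mu^2)\sum_t\norm{M_t}_F^2\le2\Gamma\Big(\sum_tz_t^2\Big)^{1/2}.
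\]
This gives $\sum_tz_t^2\le4\Gamma^2$ and $k(1-\mu)\sum_t\norm{M_t}_F^2\le\Gamma^2$. As $\norm{M_t}_*\le\sqrt m\norm{M_t}_F$,
\begin{equation}\label{eq:buffer}
\sum_t\norm{(1-\mu)M_t}_*^2\le(1-\mu)\frac mk\,\Gamma^2=\rho^2\Gamma^2 .
\end{equation}

\textbf{Step 3. Recovering the Gradient.} Unrolling \eqref{eq:alg} gives $M_t=\sum_{s\le t}\mu^{t-s}(G_s-Z_s)$. Summation by parts then yields
\[
g_t=(1-\mu)M_t+(1-\mu)\sum_{s=0}^t\mu^{t-s}(Z_s-\xi_s)+\sum_{s=0}^t\mu^{t-s+1}(g_s-g_{s-1}).
\]
The two convolution kernels have total mass at most $1$ and $\rho-1$. By Young's convolution inequality, \eqref{eq:drift} and \eqref{eq:buffer},
\[
\Big(\sum_t\norm{g_t}_*^2\Big)^{1/2}\le\rho\Gamma+2\Gamma+\sqrt{\mathcal E}+(\rho-1)\sqrt{6\mathcal E}\le7\beta\rho\sqrt{\mathcal E}.
\]
Squaring proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Step 1 constructs the matrix $V$ and its proxies. Steps 2--6 build a function of abstract scalar variables. Step 7 turns these variables into linear functionals of $W$.

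Throughout, $r$ is sufficiently large in terms of $\eta$. We write $X\lesssim Y$ if $X\le(\log r)^CY$, where $C$ depends only on $\eta$ and on the order of any derivative involved. Set
\[
J=\lceil1/\eta\rceil,\qquad a=\lfloor r^{1/(3J)}\rfloor,\qquad T=\lfloor r^{1/3}\rfloor,\qquad q=2\lceil(J+1)\log_2r\rceil,
\]
and, for $0\le\ell<J$,
\[
N_\ell=Ta^\ell,\qquad \delta_\ell=\sqrt{N_\ell/r},\qquad K_\ell=7kN_\ell .
\]
Note that $N_\ell\le r^{2/3}$, $K_\ell\le7mr^{-1/3}$, $T\delta_0\le1$, and $q$ is even.

\paragraph{Step 1. A Matrix with Small Proxies.}
We use the following consequence of the restricted isometry property of random sign matrices \citep[Theorem~5.2]{rip}. There is an absolute constant $C$ such that, for $1\le s\le m/3$, some matrix with $m$ unit rows and at most $Cs\log(em/s)$ columns has squared spectral norm at most $2$ on every set of $s$ rows.

Let $U_\ell\in\R^{m\times d_\ell}$ be such a matrix for $s=5K_\ell$, so that $d_\ell\lesssim K_\ell$. Define
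\[
V=\frac1m\,[\,I_m,U_0,\dots,U_{J-1}\,]\in\R^{m\times d},\qquad d\le2m .
\]
Its rows $v_i$ satisfy $\norm{v_i}_2^2=(J+1)/m^2$. All $m$ of its singular values are at least $1/m$, and $\norm V_*\le\sqrt{J+1}$. For a subspace $\cK\subseteq\R^d$, let $\cA(\cK)$ be the space of $m\times d$ matrices whose $i$-th row lies in $\spn\{v_i\}+\cK$ for every $i$.

\begin{lemma}\label{lem:proxy}
Let $\dim\cK\le K_\ell$. There are a subspace $\cK'\supseteq\cK$ with $\dim\cK'\le\dim\cK+3$ and a matrix $P\in\cA(\cK')$ such that
\[
\ip PX=\ip VX\ \text{ for all }X\in\cA(\cK),\qquad\norm P_*\lesssim\delta_\ell,\qquad\rank P\le9K_\ell .
\]
\end{lemma}

\begin{proof}
Write $K=K_\ell$ and treat rows as column vectors. Let $E\subseteq\R^d$ be the coordinate subspace of the block $U_\ell$. Then $E'=E\cap\cK^\perp$ has codimension at most $K$ in $E$. Call $i$ \emph{bad} if the $i$-th row of $U_\ell$ has squared projection less than $1/2$ on $E'$. The squared projections of any $5K$ rows on the complement of $E'$ in $E$ sum to at most $2K$. So fewer than $5K$ rows are bad.

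Let $\Omega\in\R^{d\times3}$ have independent standard Gaussian columns in $E'$, and let $\Pi$ be the orthogonal projector onto $\cK$. If $i$ is bad, let the $i$-th row of $P$ be $v_i$. Otherwise let it be
\[
\Pi v_i+\Omega c_i,\qquad c_i=\big(\norm{v_i}_2^2-\norm{\Pi v_i}_2^2\big)\frac{\Omega^\top v_i}{\norm{\Omega^\top v_i}_2^2}.
\]
In both cases this row and $v_i$ have the same inner product with $v_i$, and the same inner product with every vector of $\cK$. This proves the first claim. Also $P\in\cA(\cK')$ for $\cK'=\cK+\operatorname{range}\Omega$.

The matrix $P$ is a sum of three parts. The bad rows have rank at most $5K$ and nuclear norm at most $5K\sqrt{J+1}/m$. The rows $\Pi v_i$ have rank at most $K$ and nuclear norm at most $\sqrt{K(J+1)/m}$. The rows $\Omega c_i$ have rank at most $3$ and nuclear norm at most $\norm\Omega_F(\sum_i\norm{c_i}_2^2)^{1/2}$.

If $i$ is not bad, $\Omega^\top v_i$ is an isotropic Gaussian in $\R^3$ with coordinate variance at least $1/(2m^2)$. Since $\E[1/\chi_3^2]=1$, we get $\E\sum_i\norm{c_i}_2^2\le2(J+1)^2/m$. Moreover $\E\norm\Omega_F^2\le3d_\ell$. By the Cauchy--Schwarz inequality, some choice of $\Omega$ makes the nuclear norm of the third part at most $(J+1)\sqrt{6d_\ell/m}$. All three bounds are $\lesssim\sqrt{K/m}=\sqrt7\,\delta_\ell$.
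\end{proof}

\paragraph{Step 2. Gadgets.}
We consider smooth functions of finitely many real variables $x$ and of a smoothing parameter $\theta>0$. Each variable has a positive \emph{scale}, and $\theta$ has scale $1$. The norm of a displacement is the largest ratio of the absolute value of a coordinate to its scale. Derivatives are measured as multilinear maps in this norm. Put $\bar\theta=\min\{\theta,1\}$. A map $F$ into a normed space is
\[
\text{\emph{regular} if }\norm{\nabla^jF}\lesssim1,\qquad
\text{\emph{tame} if }\norm{\nabla^jF}\lesssim\bar\theta^{\,1-j},\qquad\text{for all }j\ge1 .
\]
By the chain and product rules, a regular function of a tame map is tame, and a product of bounded tame maps is tame.

Fix a smooth nondecreasing $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Let $\sigma(u)=\int_0^u(1-\Psi(v^2))\,dv$. Then $\sigma(0)=0$, $\sigma'(0)=1$, $0\le\sigma'\le1$ and $|\sigma|\le1$.

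Suppose that $w$ has at most $2^q$ coordinates, all of scale $1$. Where $\sum_iw_i^q\le1$, H\"older's inequality bounds the $j$-th derivative of this sum, for $j\le q$, by $q^j\sum_i|w_i|^{q-j}\le(2q)^j$. Using homogeneity for the second statement, we obtain
\begin{equation}\label{eq:lq}
\Psi\Big(\sum_iw_i^q\Big)\text{ is regular},\qquad
\big\|\nabla^j\norm w_q\big\|\lesssim\norm w_q^{1-j}\quad(w\ne0).
\end{equation}

Variables are grouped into \emph{nodes}. A node $\nu$ has a birth time, one \emph{main variable} $y_\nu$, and finitely many \emph{proxy variables}. Each proxy has a release time, no earlier than the birth of its node. A point $x$ is \emph{$t$-reachable} if
\begin{itemize}
\item all variables of nodes born at times $\ge t$ are zero, and
\item every proxy released at a time $\ge t$ equals the main variable of its node.
\end{itemize}
A $t$-reachable point is $t'$-reachable for every $t'\ge t$. Fix $\theta_0=1/(4qT)$.

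\begin{definition}
A \emph{gadget} of length $N$, scale $\delta\le1$ and height $S$ has fewer than $2^q$ nodes, with all birth and release times in $\{1,\dots,N\}$ and all main variables of scale $\delta$. It carries smooth functions $F(x,\theta)$ and $h(x)\ge0$. Its \emph{slope} is $A=(\partial F/\partial y_\nu)_\nu$. We require the following, where (G2)--(G4) refer to $\theta=\theta_0$.
\begin{itemize}
\item[(G1)] $F/\delta$ is tame, $A$ is tame as a map into $\ell_1$, and $h$ is regular.
\item[(G2)] $F(0)=0$, $F\le S$, and $\norm{\nabla_x^2F}\lesssim1$.
\item[(G3)] For every $t\ge1$ and at every $t$-reachable point, $F$ has zero partial derivative in all variables of nodes born after time $t$ and in all proxies released after time $t$.
\item[(G4)] $h=0$ at all $N$-reachable points, and $\norm A_\infty\gtrsim1$ wherever $h<1$.
\end{itemize}
\end{definition}

Tameness of $F/\delta$ implies $\norm A_1\lesssim1$. Each construction below may increase the hidden powers of $\log r$. This is harmless, because the constructions are nested only $2J$ deep.

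\paragraph{Step 3. The Basic Gadget.}

\begin{lemma}\label{lem:base}
There is a gadget of length $T$, scale $\delta_0$ and height $3\delta_0$. It has one node, born at time $1$, with proxies $p_1,\dots,p_T$ of scale $\delta_0$, where $p_s$ is released at time $s$.
\end{lemma}

\begin{proof}
Fix a smooth convex even function $\chi$ with $\chi(u)=|u|/2$ for $|u|\ge1$, and consider the smoothed minimum
\[
(u,v,\theta)\mapsto\frac{u+v}2-\theta\,\chi\Big(\frac{u-v}\theta\Big).
\]
It lies between $\min\{u,v\}-\theta/2$ and $\min\{u,v\}$, and it equals the minimum when $|u-v|\ge\theta$. Its partial derivatives in $u$ and $v$ are nonnegative and sum to one. By homogeneity, its $j$-th derivative in $(u,v,\theta)$ is $O_j(\theta^{1-j})$.

Let $G$ be obtained by applying this operation along a binary tree of depth at most $q$ to the inputs
\[
e_s=\frac{y-p_s}{\delta_0}+\frac sT,\qquad s=1,\dots,T .
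\]
The $j$-th derivative at a vertex is a convex combination of the $j$-th derivatives at its children, plus terms that involve only their lower-order derivatives. By induction on $j$, it is at most $\theta^{1-j}$ times a polynomial in the depth. So $G$ is tame. Also $\partial G/\partial y=1/\delta_0$ and $\min_se_s-q\theta/2\le G\le\min_se_s$.

If $\partial G/\partial e_s\ne0$, the value drops by at most $3\theta/2$ at each step from leaf $s$ to the root. At $\theta=\theta_0$ this gives
\begin{equation}\label{eq:local}
\partial G/\partial e_s\ne0\ \Longrightarrow\ e_s\le\min_{s'}e_{s'}+\frac1{2T}.
\end{equation}

Let $c(u)=\int_0^u(1-\Psi(v-2))\,dv$, so that $c(u)=u$ for $u\le2$ and $c\le3$. Define
\[
F=\delta_0\big(c(G)-G(0,\theta_0)\big),\qquad h=\Psi\big((y-p_T)^2/\delta_0^2\big).
\]
Then $A=c'(G)$, and (G1) holds. Property (G2) follows from $0\le G(0,\theta_0)\le1$ and $\delta_0/\theta_0=4qT\delta_0\lesssim1$. At a $t$-reachable point, $e_s=s/T$ for all $s\ge t$, so \eqref{eq:local} gives (G3). Finally, $p_T=y$ at $T$-reachable points, and $h<1$ implies $G\le e_T<2$ and hence $A=1$. This is (G4).
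\end{proof}

\paragraph{Step 4. Enlarging the Scale.}

\begin{lemma}\label{lem:ext}
Consider a gadget of length $N$, scale $\delta$ and height $S$, and let $\delta\le\delta'\le1$. Turn each main variable into a proxy $\hat y_\nu$ of scale $\delta$ released at time $N$, and give each node a new main variable $y_\nu$ of scale $\delta'$. These variables carry a gadget of length $N$, scale $\delta'$ and height $\lesssim S+\delta'$.
\end{lemma}

\begin{proof}
Let $x$ denote the old variables, including $\hat y$. For $w$ with $\norm w_\infty\le1$, put
\[
\varrho=\norm{(\theta,w)}_q,\qquad \Gamma(x,w,\theta)=\ip{A(x,\varrho)}{w},
\]
and $\bar\varrho=\min\{\varrho,1\}$. By (G1) and \eqref{eq:lq}, the map $(x,w,\theta)\mapsto A(x,\varrho)$ has $\ell_1$ norm $\lesssim1$, and its $j$-th derivative is $\lesssim\bar\varrho^{\,1-j}$ for $j\ge1$. Since $\norm w_\infty\le\bar\varrho$ and $\bar\theta\le\bar\varrho$, the product rule gives
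\begin{equation}\label{eq:gamma}
|\Gamma|\lesssim1,\qquad\norm{\nabla\Gamma}\lesssim1,\qquad\norm{\nabla^j\Gamma}\lesssim\bar\theta^{\,2-j}\quad(j\ge2).
\end{equation}
These bounds persist after the regular substitution $w_\nu=\sigma((y_\nu-\hat y_\nu)/\delta')$. Define
\[
F'=F(x,\theta)+\delta'\,\Gamma .
\]
By \eqref{eq:gamma}, $F'/\delta'$ and $A'=\delta'\,\partial_y\Gamma$ are tame. The Hessian of $\Gamma$ is $\lesssim1$ uniformly in $\theta$, so (G2) holds with the stated height.

Where $y=\hat y$ we have $w=0$ and $\varrho=\theta$. At such points $\partial_{\hat y}F'=0$ and $\partial_yF'=A$, and the derivatives in the old proxies are those of $F$. For $t\le N$, a $t$-reachable point has $y=\hat y$, and its part $x$ is $t$-reachable for the old gadget. This gives (G3) for $t\le N$. For $t>N$ there is nothing to check.

Since $A'$ is tame, its Lipschitz constant is $\lesssim1$, and it equals $A$ where $y=\hat y$. So there is $\kappa\gtrsim1$ such that $\norm{A'}_\infty\gtrsim1$ whenever $h(x)<1$ and $\norm{y-\hat y}_\infty<\kappa\delta'$. The function
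\[
h'=h(x)+\Psi\Big(\sum_\nu\Big(\frac{y_\nu-\hat y_\nu}{\kappa\delta'}\Big)^q\Big)
\]
is regular by \eqref{eq:lq} and satisfies (G4).
\end{proof}

\paragraph{Step 5. Running Gadgets in Sequence.}
A plain sum of gadgets would not be smooth in our norm, so we use a soft minimum. Its weight could be spread over many copies, making every coordinate of the slope small. We prevent this by adding nodes that are shared by dyadic intervals of copies.

\begin{lemma}\label{lem:concat}
Consider a gadget of length $N$, scale $\delta$ and height $S$, and let $1\le b\le r^J$. Take $b$ copies, delaying the times of copy $j$ by $(j-1)N$. For $j=1,\dots,b$, add a node without proxies, born at time $jN$, whose main variable has scale $\delta$. If there are fewer than $2^q$ nodes in total, they carry a gadget of length $bN$, scale $\delta$ and height $\lesssim b(S+\delta)$.
\end{lemma}

\begin{proof}
Let $F_j,h_j,A_j$ belong to copy $j$. Put $u_j=F_j/\delta$, and let $\delta z_j$ be the main variable of the $j$-th added node. Let $I_j$ be the interval of integers that ends at $j$ and whose length is the largest power of two dividing $j$. Every index lies in at most $q$ of the sets $I_1,\dots,I_b$. Every prefix $\{1,\dots,j\}$ is a disjoint union of at most $q$ sets $I_i$ with $i\le j$.

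Define gates by $\psi_0=1$ and
\[
\psi_j=\Psi(n_j),\qquad n_j=\sum_{i=j}^b(h_i^q+z_i^q)+\sum_{i=j+1}^bu_i^q\qquad(1\le j\le b).
\]
For a number $\kappa\in(0,1]$ with $\kappa\gtrsim1$, chosen below, put
\[
\tilde u_j=u_j-(1-\psi_{j-1})\,\kappa\sigma(u_j/\kappa),\qquad
\tilde z_j=z_j-(1-\psi_j)\,\kappa\sigma(z_j/\kappa),
\]
and $\tilde u_{b+1}=0$. Note that $|\tilde u_j|\le|u_j|$ and $|\tilde z_j|\le|z_j|$. With $\Theta=S/\delta+2q+3$, set
\[
\Phi=-\log\sum_{i=1}^{b+1}\exp\Big(-\Theta i-\tilde u_i-\sum_{j:\,i\in I_j}\tilde z_j\Big),\qquad
F=\delta(\Phi-\Phi_0),\qquad h=\psi_b,
\]
where $\Phi_0=-\log\sum_{i=1}^{b+1}e^{-\Theta i}\ge0$. We regard $\Phi$ as a function of the $3b$ inputs $u_j,h_j,z_j$.

\emph{(G1) and (G2).} The derivatives of log-sum-exp are bounded in the maximum norm, independently of the number of terms. Each exponent is a constant plus at most $q+1$ functions that are regular by \eqref{eq:lq}. So $\Phi$ is regular in the maximum norm of its inputs, with bounds independent of $\Theta$. The inputs are tame. Hence $F/\delta$ is tame, and the gradient of $\Phi$ in its inputs is a bounded tame map into $\ell_1$. The slope of $F$ consists of the numbers $\partial\Phi/\partial z_j$ and the vectors
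\begin{equation}\label{eq:slope}
\frac{\partial\Phi}{\partial u_j}\,A_j+\frac{\partial\Phi}{\partial h_j}\,\delta\,\partial_yh_j ,
\end{equation}
so it is tame by the product rule. The function $h$ depends only on $h_b$ and $z_b$, so it is regular and independent of $\theta$.

At $\theta_0$, the Hessian of $F$ is $\sum_j(\partial\Phi/\partial u_j)\nabla_x^2F_j$ plus terms of norm $\lesssim\delta$. It is therefore $\lesssim1$. Finally, $F(0)=0$, and the term $i=b+1$ gives $F\le\delta\Theta(b+1)\lesssim b(S+\delta)$.

\emph{(G3).} Let $(j-1)N<t\le jN$. At a $t$-reachable point, $h_i=z_i=0$ for $i\ge j$ and $u_i=0$ for $i>j$. Thus $\psi_i=0$ for $i\ge j$. The partial derivative of $\Phi$ in each of these vanishing inputs is zero, because $q\ge2$ and $\sigma'(0)=1$. The other inputs are $u_j$, which is covered by (G3) for copy $j$, and inputs with index less than $j$, whose variables are all born and released before time $t$. For $t>bN$ there is nothing to check.

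\emph{(G4).} The case $j=b$ above shows that $h=0$ at $bN$-reachable points. Now suppose $h<1$, so that $n_b<1$. Let $j$ be the least index with $n_j<1$. For $i<j$, the gate $\psi_i$ equals $1$ and has zero gradient.

Let $\pi_1,\dots,\pi_{b+1}$ be the terms of the sum defining $\Phi$, normalized to add up to one. We have $\tilde u_j=u_j\le S/\delta$, $|\tilde u_i|\le1$ for $i>j$, and $|\tilde z_i|\le1$ for $i\ge j$. A set $I_l$ containing an index $i\ge j$ has $l\ge j$. Hence, for $i>j$,
\[
\pi_i\le\pi_j\exp\big(-\Theta(i-j)+S/\delta+2q+1\big).
\]
These weights sum to less than $1/2$. So one of the following cases occurs.

\emph{Case 1: $\sum_{i<j}\pi_i\ge1/4$.} Then some $l<j$ has $\sum_{i\in I_l}\pi_i\ge1/(4q)$. The input $z_l$ occurs only in gates with index at most $l$. Therefore $\partial\Phi/\partial z_l=\sum_{i\in I_l}\pi_i\gtrsim1$.

\emph{Case 2: $\pi_j\ge1/4$.} The input $u_j$ occurs only in gates with index less than $j$, so $\partial\Phi/\partial u_j=\pi_j$. The input $h_j$ acts only through $\psi_j$, so $|\partial\Phi/\partial h_j|\le2q\kappa\max\Psi'$. Since $h_j<1$, we have $\norm{A_j}_\infty\gtrsim1$. Also $\norm{\delta\,\partial_yh_j}_1\lesssim1$, and neither bound depends on $\kappa$. For a small enough $\kappa\gtrsim1$, the vector \eqref{eq:slope} therefore has maximum norm $\gtrsim1$.
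\end{proof}

\paragraph{Step 6. The Hierarchy.}
Level $0$ is the gadget of Lemma~\ref{lem:base}. For $1\le\ell<J$, obtain level $\ell$ by enlarging the scale of level $\ell-1$ to $\delta_\ell$ and running $a$ copies in sequence. Level $\ell$ has length $N_\ell$ and height $S_\ell\lesssim a(S_{\ell-1}+\delta_\ell)$. Since $\delta_\ell\le a^\ell r^{-1/3}$, induction gives $S_\ell\lesssim a^{\ell+1}r^{-1/3}$. In particular, $S_{J-1}\lesssim1$.

Finally, enlarge the scale of level $J-1$ to $1$ and run $b\le R$ copies in sequence. The resulting gadget $(F,h)$ has
\[
\text{length }N=bTa^{J-1},\qquad\text{scale }1,\qquad\text{height}\lesssim b,
\]
with all hidden factors independent of $b$. It has at most $(J+1)ba^{J-1}<2^q$ nodes. Each node has at most $T$ proxies from Lemma~\ref{lem:base} and at most $J$ from Lemma~\ref{lem:ext}. A proxy of scale $\delta_\ell$ is released less than $N_\ell$ steps after the birth of its node. From now on $\theta=\theta_0$.

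\paragraph{Step 7. The Resisting Oracle.}
We first reduce to methods whose subspace grows by at most $k$ dimensions per step. If a step adds $e$ dimensions, precede it by $\lfloor e/k\rfloor$ queries at $0$, each adding $k$ of these dimensions, and ignore their answers. The original query $t$ then has index at most $2t$. Rescaling queries and answers by fixed constants also preserves the class, so we may normalize the function at the end.

We assign to each node a matrix $Q_\nu\in\R^{n\times d}$ with orthonormal columns, and to each proxy $p$ a matrix $P_p\in\R^{m\times d}$. These define
\[
y_\nu(W)=\ip V{WQ_\nu},\qquad p(W)=\ip{P_p}{WQ_\nu}\ \text{ for a proxy $p$ of $\nu$},\qquad f_0(W)=-F(x(W)).
\]
The matrices are chosen while the method runs. For each node already born we also keep a subspace $\cK_\nu\subseteq\R^d$. We maintain the invariant that every gradient returned so far has the form
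\begin{equation}\label{eq:inv}
\sum_{\nu\text{ born}}X_\nu Q_\nu^\top,\qquad X_\nu\in\cA(\cK_\nu).
\end{equation}
When the method presents $\cV_t$ and $W_t$, for $t\le N$, we proceed as follows.
\begin{enumerate}
\item For each node born at time $t$, choose $Q_\nu$ with range orthogonal to $\cV_t$ and to the ranges of all matrices $Q_{\nu'}$ chosen before, and put $\cK_\nu=\{0\}$. By \eqref{eq:inv} and Definition~\ref{def:class}, $W_sQ_\nu=0$ for all $s\le t$.
\item For each born node, add $Q_\nu^\top\cV_t$ to $\cK_\nu$. By \eqref{eq:inv} and Definition~\ref{def:class}, $W_sQ_\nu\in\cA(\cK_\nu)$ for all $s\le t$.
\item Treat the proxies released at time $t$ one by one. For a proxy $p$ of $\nu$ with scale $\delta_\ell$, apply Lemma~\ref{lem:proxy} to $\cK_\nu$. Take the resulting matrix as $P_p$ and the enlarged subspace as the new $\cK_\nu$. Then $p(W_s)=y_\nu(W_s)$ for all $s\le t$.
\item Evaluate at $W_t$ the variables defined so far. Set the variables of unborn nodes to zero, and set each unreleased proxy equal to its main variable. This point is $t$-reachable. Return the value of $-F$ there, together with the gradient given by the chain rule. By (G3), this gradient involves only matrices already chosen, and it has the form \eqref{eq:inv}.
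\end{enumerate}
Lemma~\ref{lem:proxy} applies in item 3 because $Q_\nu$ is orthogonal to all shared directions present at the birth of $\nu$, so that
\[
\dim\cK_\nu\le kN_\ell+3(T+J)\le K_\ell .
\]
There is room for the choices in item 1 because, for large $r$,
\[
2m(J+1)ba^{J-1}+kN\le m\,r^{1/3}R\le n .
\]
By items 1 and 3, the values assigned in item 4 agree with all later choices. Hence every answer is the true value and gradient of the final function $f_0$. The construction can be completed from any step by adding zero queries, so the method only ever sees histories that come from functions of this form.

Every variable is a linear functional of $W$ whose nuclear norm is $\lesssim$ its scale. By (G2), $f_0$ satisfies Assumption~\ref{as:smooth} with a constant $\lesssim1$, and $f_0(0)-\inf f_0\lesssim b$.

For $t\le N$, the point $x(W_t)$ is $N$-reachable. By (G4), some node $\nu$ has $|A_\nu|\gtrsim1$ there. We have
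\[
-\nabla f_0(W_t)\,Q_\nu=A_\nu V+\sum_{p\text{ of }\nu}\frac{\partial F}{\partial p}\,P_p .
\]
The last sum has rank at most $9(TK_0+JK_{J-1})\le63(J+1)\,mr^{-1/3}\le m/2$. All singular values of $V$ are at least $1/m$. By Weyl's inequality, the displayed matrix has at least $m/2$ singular values of size at least $|A_\nu|/m$. Thus $\norm{\nabla f_0(W_t)}_*\ge|A_\nu|/2\gtrsim1$.

\paragraph{Step 8. Rescaling.}
We have found $H=(\log r)^{C(\eta)}$, independent of $b$ and of the method, such that $f_0$ has smoothness constant at most $H$, gap at most $Hb$, and gradients of nuclear norm at least $1/H$ at the first $N$ queries. Put
\[
b=\Big\lfloor\frac R{4H^4}\Big\rfloor,\qquad\lambda=\frac{2\epsilon H^2}L,\qquad f(W)=\frac{\lambda^2L}H\,f_0(W/\lambda),
\]
where Step 7 is run against the correspondingly rescaled method. We have $b\ge1$ because $R\ge r^\eta$. The function $f$ is $L$-smooth, its gap is at most $\lambda^2Lb\le\Delta$, and its gradients at the first $N$ queries have nuclear norm at least $\lambda L/H^2=2\epsilon$.

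For the original method, this covers all queries with $t\le N/2$. Since $a\le r^{\eta/3}$, there is $c_\eta>0$ such that
\[
\frac N2=\frac{bTa^{J}}{2a}\ge c_\eta\,\frac{r^{2/3}R}{r^{\eta/3}H^4}\ge r^{2/3-\eta}R
\]
for all sufficiently large $r$. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
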